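# A Square-Root Law for Linearly Weighted Total Variation in Multi-Class Image Labeling with Arbitrary Label Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearly weighted total variation of Lellmann, Becker and Schnörr gives inexpensive convex relaxations of multi-class labeling, but it was introduced without an a priori bound on the rounding loss. We determine the best bound that such regularizers allow. We consider nonnegative data terms, and sums of $m$ weighted total variations that never exceed the interface energy of a hard labeling. For **every** metric on $l$ labels, the least integrality gap has order $\sqrt l$ when $m=1$, and order $\sqrt{l/m}$ whenever $m\le l/\log^3 l$. For all $m$ and $\varepsilon>0$ we construct a regularizer with gap $O_\varepsilon(\sqrt{l/m}+\log^{1+\varepsilon}l)$ whose weight matrix can be applied in $O_\varepsilon(l)$ operations per pixel. With $O(l\log l)$ terms and operations we obtain the gap $O(\log l)$, which is optimal within this family in the worst case. The upper bounds come with a rounding method and hold in the continuous isotropic setting. Their constants do not depend on the metric or the domain.

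## 1. Introduction

### 1.1. Overview and Motivation

Let $\Omega\subset\mathbb R^n$ be a bounded open set, and let $d$ be a metric on the label set $X=\{1,\dots,l\}$, $l\ge2$. The multi-class labeling problem asks for a labeling $\ell:\Omega\to X$ of finite perimeter that minimizes

$$f(\ell):=\int_\Omega s_{\ell(x)}(x)\,dx+\int_{S_\ell}d(\ell^-,\ell^+)\,d\mathcal H^{n-1}.\tag{1}$$

Here $s$ is the data term, $S_\ell$ is the union of the interfaces, and $\ell^\pm$ are the labels on their two sides. A convex relaxation replaces $\ell$ by a function $u$ with values in the unit simplex $\Delta_l$ and minimizes

$$f_J(u):=\int_\Omega\langle u,s\rangle\,dx+J(u).\tag{2}$$

Lellmann, Becker and Schnörr [16] proposed $J=\mathrm{TV}_A$, where $\mathrm{TV}_A(u):=\int_\Omega\|D(Au)\|_F$ and the columns of $A$ embed the labels into Euclidean space. Its dual constraint is one ball per pixel, which makes first-order methods simple. They knew of no a priori bound on the error made in returning to a hard labeling. They also observed a large error for the linear distance, although their regularizer represents that distance exactly.

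We ask how small this error can be made by choosing the weights well, and how much is gained by using several balls. A *regularizer with $m$ blocks* is a sum

$$J(u)=\sum_{q=1}^m\mathrm{TV}_{A_q}(u),\qquad\text{with associated seminorm}\quad\psi(z):=\sum_{q=1}^m\|A_qz\|.\tag{3}$$

The matrices $A_q$ have $l$ columns and any number of rows. We write $A$ for the matrix obtained by stacking them. We call $J$ *admissible* if

$$\psi(e^i-e^j)\le d(i,j)\qquad\text{for all } i,j,\tag{4}$$

and *exact* if equality holds throughout. Admissibility means that $f_J\le f$ on hard labelings, so that (2) certifies a lower bound for (1). The best a priori bound on the quality of this certificate is the *integrality gap*

$$\Gamma(J):=\sup_s\ \frac{\inf_\ell f(\ell)}{\inf_u f_J(u)}.$$

The supremum is over bounded $s\ge0$ for which the numerator is positive.

### 1.2. Related Work

In the continuous setting, the local envelope regularizer [4, 18] is exact for every metric, but has a dual constraint for each pair of labels. The closest earlier a priori result is that of Lellmann, Lenzen and Schnörr [17]. For the envelope it gives the factor $2\max d(i,j)/\min_{i\ne j}d(i,j)$. For $\mathrm{TV}_A$ with the Potts distance it gives $O(\sqrt l)$. For general metrics their bound grows with the ratio of the distances.

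On graphs, the rounding of Kleinberg and Tardos [14] and the random trees of [10] give an $O(\log l)$ approximation. A single random tree leads to a small linear program, but the tree metric dominates $d$, so this program is not a relaxation. The earthmover relaxation [7] has gap $\Theta(\log l)$ in the worst case [12], and uses $l^2$ variables per edge. Restricting it to a spanner [1] reduces the size to $O(l)$ and raises the bound to $O(\log^2l)$.

Averaging over trees embeds the earthmover distance into $\ell_1$ [6]; see [11] for recent lower bounds. Sparse linear maps that approximate transport costs within polylogarithmic factors are used in shortest-path algorithms [20]. For labeling, we need a rounding method in addition to an approximation of the norm.

We borrow top-down rounding from [14], exponential clocks from [3], and least-element lists from [8]. These lists were connected with random trees in [13]. We also use density nets [5] and partitions of unity of the kind used for Lipschitz extension [15]. Our lower bound is related to the large $\ell_1$ subspaces of transportation cost spaces found in [9].

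### 1.3. Contribution

- We show that the least gap of an admissible $\mathrm{TV}_A$ has order $\sqrt l$ for every metric, Euclidean or not. With $m\le l/\log^3l$ blocks it has order $\sqrt{l/m}$ (Theorem 1, Corollary 1).
- For every metric we construct relaxations with gap $O_\varepsilon(\log^{1+\varepsilon}l)$ and $O_\varepsilon(l)$ operations per pixel, or with gap $O(\log l)$ and $O(l\log l)$ operations (Section 3).
- We show that the exact Euclidean construction of [16] has infinite gap when the embedded labels are affinely dependent. A small change of the weights makes the gap $O(\sqrt l)$ (Corollary 2).

### 1.4. Notation

We write $e^i$ for unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The letters $c,C$ denote positive constants. They are absolute unless a dependence is stated.

For a finite metric space $Y$ and $a\in Y$, let $\sigma(a)$ be the distance from $a$ to the nearest other point. The transport norm of $z\in\mathbb R^Y$ with $\sum_az_a=0$ is

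$$W(z):=\min\Big\{\sum_{a,b}c_{ab}\,d(a,b)\ \Big|\ c_{ab}\ge0,\ z=\sum_{a,b}c_{ab}(e^a-e^b)\Big\}.$$

A seminorm that is at most $\lambda\,d(a,b)$ on every $e^a-e^b$ is therefore at most $\lambda W$ on such $z$.

We use the slicing theorem [2, Section 3.11] in the following form. Let $\ell$ have finite perimeter and interface normal $\nu$, and let $v$ be a unit vector. On almost every line parallel to $v$, the labeling has finitely many jumps. Their total cost, integrated over these lines, is $\int_{S_\ell}d(\ell^-,\ell^+)|\langle\nu,v\rangle|\,d\mathcal H^{n-1}$.

## 2. Optimality Bounds for Block Regularizers

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open. Let $d$ be any metric on $l\ge2$ labels, and let $m\ge1$.*

*(a) Every admissible regularizer with $m$ blocks satisfies $\Gamma(J)\ge c\sqrt{l/m}$.*

*(b) For every $\varepsilon\in(0,1/3]$ there is an admissible regularizer with at most $m$ blocks and*
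$$\Gamma(J)\le C_\varepsilon\big(\sqrt{l/m}+\log^{1+\varepsilon}l\big).$$
*Its matrix $A$ has at most $C_\varepsilon l$ rows. Both $A$ and $A^\top$ can be applied in $C_\varepsilon l$ arithmetic operations.*

*(c) There is an admissible regularizer with one row per block, at most $C\log l$ nonzero entries in each column of $A$, and $\Gamma(J)\le C\log l$.*

*Moreover, for every $l$ there is a metric for which all admissible regularizers of the form (3) satisfy $\Gamma(J)\ge c\log l$, whatever their number of blocks.*

Taking $\varepsilon=1/3$ gives the law in the title.

**Corollary 1.** *If $m=1$ or $m\le l/\log^3l$, then for every metric the least gap of an admissible regularizer with $m$ blocks lies between $c\sqrt{l/m}$ and $C\sqrt{l/m}$.*

### 2.1. Reduction to Pairs of Points

A *rounding* is a jointly measurable random map $R:\Delta_l\to X$ with $\mathbb P(R(u)=i)=u_i$ for all $u$ and $i$. We apply the same realization of $R$ at all points of the image. It then suffices to control two points at a time.

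**Proposition 1.** *Let $J$ be admissible, and suppose that a rounding satisfies*

$$\mathbb E\,d(R(u),R(u'))\le\gamma\,\psi(u-u')\qquad\text{for all }u,u'\in\Delta_l.\tag{5}$$

*Then for every $u:\Omega\to\Delta_l$ with $J(u)<\infty$, the labeling $R\circ u$ almost surely has finite perimeter, and*

$$\mathbb E f(R\circ u)\le\int_\Omega\langle u,s\rangle\,dx+2\gamma J(u).$$

*In particular, $\Gamma(J)\le2\gamma$.*

**Proof.** See Appendix. □

The data term is preserved in expectation, and $u$ need not be an exact minimizer of (2).

### 2.2. Lower Bounds

Our examples depend only on $x_1$ and oscillate on a small scale $\eta$. Fix finitely many disjoint axis-parallel cubes in $\Omega$ of total volume at least $|\Omega|/2$. Suppose that on each segment of length $h$ parallel to the first axis, every piecewise constant labeling pays at least $c_0h/\eta-c_1$ for data and jumps. Here $c_0,c_1$ do not depend on $\eta$. Slicing the cubes gives

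$$\inf_\ell f(\ell)\ge\frac{c_0|\Omega|}{2\eta}-O(1)\qquad(\eta\to0).\tag{6}$$

**Proposition 2.** *Let $J$ be admissible, and let the supports of $z^+,z^-\in\Delta_l$ be at distance $d_0>0$. Then*
$$\Gamma(J)\ge\frac{d_0}{2\psi(z^+-z^-)}.$$

**Proof.** Divide space into slabs of width $\eta$ perpendicular to the first axis, and let $u$ equal $z^+$ and $z^-$ alternately. In each slab, give cost zero to the labels in the support of $u$, and cost $2d_0/\eta$ to the others. For a suitable translation of the slabs,
$$f_J(u)\le\psi(z^+-z^-)|\Omega|/\eta,$$
since the right side is the average over all translations.

Now consider a labeling of a segment. In each slab that the segment crosses, either the labeling pays $2d_0$ in data cost, or we can mark a point with a free label. Between marked points in adjacent slabs the jumps cost at least $d_0$. The total is thus at least $d_0(h/\eta-3)$. Apply (6) and let $\eta\to0$. □

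Taking $z^+=e^i$ and $z^-=e^j$ gives
$$\frac{d(i,j)}{2\Gamma(J)}\le\psi(e^i-e^j)\le d(i,j).$$
Sums of Euclidean distances embed isometrically into $L_1$. The path metric of a bounded-degree expander on $l$ vertices needs distortion at least $c\log l$ in $L_1$ [19]. This proves the last assertion of Theorem 1.

Part (a) must hold for all metrics, including those whose distances have very different sizes. We penalize each label $i$ periodically, with period proportional to $\sigma(i)$. This forces the same cost per unit length on every hard labeling. A relaxed solution can avoid the penalties by many small simultaneous changes, which a Euclidean norm adds only in squares.

**Proposition 3.** *Every admissible regularizer with $m$ blocks satisfies $\Gamma(J)\ge c\sqrt{l/m}$.*

**Proof.** See Appendix. □

Both lower bounds remain valid if the Frobenius norm is replaced by the spectral or nuclear norm. Their proofs involve only Jacobians of rank one.

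### 2.3. Exact Representation of Distances

**Corollary 2.** *Let $d(i,j)=\|x^i-x^j\|$ be a Euclidean metric, and put $A_0=(x^1\cdots x^l)$. If the $x^i$ are affinely dependent, then $\Gamma(\mathrm{TV}_{A_0})=\infty$. In all cases, for every $\tau\in(0,1)$ there is a matrix $A'$ with*
$$\sqrt{1-\tau}\;d(i,j)\le\|A'(e^i-e^j)\|\le d(i,j),\qquad\Gamma(\mathrm{TV}_{A'})\le C\sqrt{l/\tau}.$$

**Proof.** An affine dependence gives $z^\pm\in\Delta_l$ with disjoint supports and $A_0(z^+-z^-)=0$. Proposition 2 then applies.

For the second claim, take $A$ from Theorem 1(b) with $m=1$, and stack $\sqrt{1-\tau}A_0$ and $\sqrt\tau A$. The distance bounds follow from (4). The gap bound follows from $\mathrm{TV}_{A'}\ge\sqrt\tau\,\mathrm{TV}_A$. □

The first claim covers the linear distance with $l\ge3$, for which [16] reported poor results.

Exactness can be restored for any metric if one leaves the family (3). Take the pointwise maximum of the integrand of $J$ and
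$$Z\mapsto\max_{a\in X}\Big\|\sum_id(a,i)Z_i\Big\|,$$
where $Z_i$ are the rows of the Jacobian. The result is exact and dominates $J$, so it inherits the upper bounds on the gap. In the Euclidean case one can use $\|A_0Z\|_F$ instead. The operation counts of Theorem 1 do not include this additional term.

## 3. Construction of the Regularizers

### 3.1. Routings

A *routing* on a finite metric space $Y$ assigns to each $i\in Y$ a random sequence of *anchors* $a_k(i)\in Y$, $k\in\mathbb Z$. We require fixed integers $k_-<k_+$ and a root $o\in Y$ such that $a_k(i)=i$ for $k\le k_-$ and $a_k(i)=o$ for $k\ge k_+$. The routing has *reach* $\kappa$ if always $d(i,a_k(i))\le\kappa2^k$.

For $z\in\mathbb R^Y$, define

$$\Pi_k(z)_{ab}:=\sum_iz_i\,\mathbb P\big(a_k(i)=a,\ a_{k+1}(i)=b\big),\qquad N(z):=\sum_k2^k\sum_{a\ne b}|\Pi_k(z)_{ab}|.\tag{7}$$

Thus $N(z)=\|Bz\|_1$ for a finite matrix $B$ with rows indexed by triples $(k,a,b)$. We omit zero rows.

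A random tree would record the whole sequence of anchors. Formula (7) records only consecutive pairs, and only those in which the anchor changes. This much smaller amount of information suffices for rounding.

**Proposition 4.** *A routing of reach $\kappa$ on $X$ yields a rounding with*
$$\mathbb E\,d(R(u),R(u'))\le96\,\kappa\,N(u-u').$$

**Proof.** See Appendix. □

### 3.2. A Sparse Routing

**Proposition 5.** *Every finite metric space $Y$ has a routing of reach $1$ with the following properties, where $\Lambda:=\log(2|Y|(|Y|+1))$. Each column of $B$ has at most $4\Lambda$ nonzero entries, and $N(e^i-e^j)\le12\Lambda\,d(i,j)$ for all $i,j$.*

**Proof.** Order the points of $Y$. Let $a(i,r)$ be the first point in the closed ball of radius $r$ around $i$, and call the set of values of $a(i,\cdot)$ the *list* of $i$.

Suppose that the order is random, and enumerate $Y$ by distance from $i$. Each list entry precedes, in the random order, all points enumerated before it. These record events are independent, with probabilities $1,\frac12,\dots,\frac1{|Y|}$. Hence $\mathbb E\,2^{\text{length of list}}\le|Y|+1$. By Markov's inequality and a union bound, all lists have length at most $\Lambda$ with probability at least $1/2$. Fix such an order.

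Choose $\beta$ uniformly in $[1/2,1)$, and set $a_k(i):=a(i,\beta2^k)$. This is a routing of reach $1$.

Let $a(i,\cdot)$ have $n_k$ jumps in $[2^{k-1},2^k)$. The pair $(a_k(i),a_{k+1}(i))$ takes at most $1+n_k+n_{k+1}$ values. Its two entries agree if $n_k+n_{k+1}=0$. Column $i$ therefore has at most $\sum_k2(n_k+n_{k+1})\le4\Lambda$ nonzero entries.

Finally, let $E:=\{r\ge0\mid a(i,r)\ne a(j,r)\}$. If $r\in E$ and $b=a(i,r)$ precedes $a(j,r)$, then
$$d(i,b)\le r<d(j,b)\le d(i,b)+d(i,j).$$
The other case is symmetric, so $|E|\le2\Lambda\,d(i,j)$. The probabilities $p_k:=\mathbb P(a_k(i)\ne a_k(j))$ satisfy $\sum_k2^kp_k=2|E|$. Therefore
$$N(e^i-e^j)\le\sum_k2^k\cdot2(p_k+p_{k+1})=6|E|.\qquad\square$$

Take $Y=X$ and $A=B/(12\Lambda)$, with one row per block. Propositions 1, 4 and 5 then prove Theorem 1(c).

### 3.3. Thinning the Label Set

Merely grouping the rows of $B$ into blocks would lose logarithmic factors. To avoid this loss, we remove labels in stages. Transport distances grow only by a small power of the factor by which the label set shrinks.

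**Proposition 6.** *For every $\alpha\in(0,1)$ there are $\theta\in(0,1)$ and $K\ge1$ with the following property. Every finite metric space $Y$ with $|Y|\ge2$ has a nonempty subset $Y'$ with $|Y'|\le\theta|Y|$, and a column-stochastic matrix $P:\mathbb R^Y\to\mathbb R^{Y'}$, such that:*

1. *$Pe^a=e^a$ for $a\in Y'$.*
2. *For $a\notin Y'$, the support of $Pe^a$ has at most $K$ points, all within distance $K\sigma(a)$ of $a$.*
3. *$W(Pe^a-Pe^b)\le\min\{K,(|Y|/|Y'|)^\alpha\}\,d(a,b)$ for all $a,b\in Y$.*

**Proof.** See Appendix. □

A routing on the smaller set extends to the larger one at an additive cost.

**Proposition 7.** *Let $P:\mathbb R^Y\to\mathbb R^{Y'}$ be column-stochastic and fix the points of $Y'\subset Y$. Suppose that for each $a\notin Y'$, the support of $Pe^a$ lies within distance $\eta2^{k(a)}$ of $a$, where $k(a)\in\mathbb Z$. Then a routing on $Y'$ with reach $\kappa$ and seminorm $N'$ extends to a routing on $Y$ with reach $\kappa+\eta$ and*

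$$N(z)\le N'(Pz)+3\sum_{a\notin Y'}2^{k(a)}|z_a|.$$

**Proof.** A point $a\notin Y'$ is its own anchor for $k\le k(a)$. For larger $k$ it uses the anchors of a point drawn independently from $Pe^a$. The bound on the reach is immediate.

Compare the off-diagonal parts of $\Pi_k(e^a)$ and $\Pi'_k(Pe^a)$. They agree for $k>k(a)$. Their $\ell_1$ distance is at most $2$ for $k=k(a)$, and at most $1$ for $k<k(a)$. The sum of these distances with weights $2^k$ is at most $3\cdot2^{k(a)}$. Linearity and the triangle inequality finish the proof. □

### 3.4. Proof of Theorem 1(b)

Put $\alpha:=\varepsilon/4\le1/12$ and $H:=\log^4l$. In this section constants may depend on $\varepsilon$.

Starting with $Y_0=X$, apply Proposition 6 repeatedly to obtain sets $Y_{t+1}\subset Y_t$ and matrices $P_t$. Write $l_t:=|Y_t|$, and stop at the first $T$ with $l_T\le\max\{1,l/H\}$. Then

$$\theta^{-t}\le l/l_t<H\qquad(t<T).\tag{8}$$

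Let $\sigma_t$ be the nearest-neighbor distance within $Y_t$, and let $B$ be the matrix of Proposition 5 for $Y_T$. With $z^t:=P_{t-1}\cdots P_0z$, define

$$G_tz:=\big(\sigma_t(a)\,z^t_a\big)_{a\in Y_t\setminus Y_{t+1}}\quad(t<T),\qquad G_Tz:=Bz^T.$$

The matrix $B$ has at most $Cl\log l/H$ nonzero entries, and hence at most that many rows. It has no rows if $l_T=1$.

**The rounding.** Extend the routing from $Y_T$ to $Y_0$ by Proposition 7. At stage $t$, use $\eta=(t+1)^{-2}$ and the least $k(a)$ with $2^{k(a)}\ge(t+1)^2K\sigma_t(a)$. The final reach is at most $1+\pi^2/6<3$, and

$$N(z)\le6K\sum_{t<T}(t+1)^2\|G_tz\|_1+\|G_Tz\|_1.\tag{9}$$

**The weights.** Let $z=e^i-e^j$. Proposition 6 gives $W(z^t)\le(l/l_t)^\alpha d(i,j)$. Using the bound $K$ for the last stage and (8), it also gives $W(z^T)\le KH^\alpha d(i,j)$.

For distinct $a,b\in Y_t$ we have $\sigma_t(a)+\sigma_t(b)\le2d(a,b)$. Together with Proposition 5, this yields

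$$\|G_tz\|_1\le2(l/l_t)^\alpha d(i,j)\quad(t<T),\qquad\|G_Tz\|_1\le CH^\alpha\log l\cdot d(i,j).$$

Let $A$ be obtained by stacking the matrices $w_tG_t$, where
$$w_t:=c\,(l_t/l)^{2\alpha}\quad(t<T),\qquad w_T:=\frac{c}{H^\alpha\log l}.$$
Since $\sum_{t<T}(l_t/l)^\alpha\le\sum_t\theta^{\alpha t}<\infty$, a small enough $c$ ensures $\|A(e^i-e^j)\|_1\le d(i,j)$. Every partition of the rows of $A$ into blocks is therefore admissible.

**The blocks.** By (8) we have $(t+1)^2\le C(l/l_t)^\alpha$. Hence (9) implies
$$N(z)\le\sum_r\gamma_r|(Az)_r|,$$
where we may take $\gamma_r=C(l/l_t)^{3\alpha}$ for the rows of stage $t<T$, and $\gamma_r=CH^\alpha\log l$ for those of stage $T$.

Number the rows of the stages $t<T$ by $r=1,2,\dots$, beginning with stage $T-1$ and ending with stage $0$. A row of stage $t$ then has $r\le l_t$, so
$$\gamma_r\le C\min\{l/r,H\}^{3\alpha}.$$
Assign these rows cyclically to the $m$ blocks, and do the same with the rows of stage $T$.

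The sum of a nonincreasing nonnegative sequence over a residue class modulo $m$ is at most its first term plus $1/m$ times its total. In each block we therefore have

$$\sum_{r\text{ in block}}\gamma_r^2\le C\Big(H^{6\alpha}+\frac1m\sum_{r\le l}(l/r)^{6\alpha}\Big)+CH^{2\alpha}\log^2l\,\Big(1+\frac{l\log l}{Hm}\Big).$$

Since $\alpha\le1/12$, we have
$$H^{6\alpha}\le\log^2l,\qquad\sum_{r\le l}(l/r)^{6\alpha}\le2l,\qquad H^{2\alpha-1}\log^3l\le1.$$
The block sum is thus at most $C(l/m+\log^{2+2\varepsilon}l)$. The Cauchy–Schwarz inequality in each block gives
$$N(z)\le C\big(\sqrt{l/m}+\log^{1+\varepsilon}l\big)\,\psi(z).$$
Propositions 4 and 1 now give the bound on the gap.

**The cost.** Applying $P_t$ takes $O(Kl_t)$ operations, $\sum_tl_t\le l/(1-\theta)$, and $B$ has $O(l)$ nonzero entries. So $A$ has $O(l)$ rows and can be applied in $O(l)$ operations. Reversing the computation applies $A^\top$ at the same cost. □

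### 3.5. Discrete Problem and Optimization

Inequality (5) can also be summed over the edges of any graph with nonnegative edge weights. The upper bounds therefore hold for pairwise discretizations as well.

On a pixel grid, (2) has the saddle point form treated in [16], and the dual constraint set is a product of Euclidean balls. For fixed $n$, applying the linear operator and its adjoint and projecting onto these balls takes $O_\varepsilon(l)$ operations per pixel in case (b). It takes $O(l\log l)$ operations in case (c). We do not estimate the number of iterations, which depends on $\|A\|$ and on the required accuracy.

## 4. Conclusion and Future Work

For a single admissible linearly weighted total variation, the best a priori bound has order $\sqrt l$ whatever the label metric. Splitting the dual ball into $m\le l/\log^3l$ balls gains a factor of order $\sqrt m$, and no more. A nearly logarithmic guarantee is available for every metric at linear cost per pixel.

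Between $m=l/\log^3l$ and $m=Cl\log l$, our worst-case bounds can differ by a factor $C_\varepsilon\log^\varepsilon l$. We do not know whether the gap $O(\log l)$ can be attained with $O(l)$ operations. The constants in our constructions are large, and we have not tested them experimentally.

## 5. Appendix

**Proof of Proposition 1.** Put $\ell=R\circ u$. The statement about the data term follows from Fubini's theorem.

For a unit vector $v$, let $\Omega_{h,v}$ be the set of $x$ whose segment $[x,x+hv]$ lies in $\Omega$. Define, along $h=1,\frac12,\frac13,\dots$,

$$I_v:=\liminf_{h\to0}\frac1h\int_{\Omega_{h,v}}d\big(\ell(x+hv),\ell(x)\big)\,dx.$$

Fatou's lemma, (5) and the standard bound on difference quotients of BV functions give
$$\mathbb E I_v\le\gamma\sum_q|D_v(A_qu)|(\Omega).$$
For any matrix $Z$, the average of $\|Zv\|$ over the unit sphere is at most $\|Z\|_F/\sqrt n$. The spherical average of $\mathbb EI_v$ is therefore at most $\gamma J(u)/\sqrt n$.

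Almost surely, $I_v$ is thus finite for $n$ linearly independent directions. The derivatives of the label indicators in these directions are finite measures, so $\ell$ has finite perimeter. Slicing and Fatou's lemma now give
$$I_v\ge\int_{S_\ell}d(\ell^-,\ell^+)|\langle\nu,v\rangle|\,d\mathcal H^{n-1}.$$
The spherical average of $|\langle\nu,v\rangle|$ is at least $\sqrt{2/(\pi n)}$. The expected interface energy is therefore at most $\sqrt{\pi/2}\,\gamma J(u)\le2\gamma J(u)$.

Finally, (4) and (5), applied to two unit vectors, imply $\gamma\ge1$. This gives $\Gamma(J)\le2\gamma$. □

**Proof of Proposition 3.**

*Step 1: a substitute for each label.* Order the pairs of labels by distance, breaking ties arbitrarily. Let $\{i,i^*\}$ be the first pair containing $i$, so that $d(i,i^*)=\sigma(i)$.

For each label $b$, list the labels $i$ with $i^*=b$ as $i_1,i_2,\dots$, in the order of the pairs $\{i,b\}$. Set $\varphi(i_1):=b$ and $\varphi(i_{r+1}):=i_r$. Every label has at most two preimages under $\varphi$, and

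$$d(i,\varphi(i))\le2\sigma(i),\qquad\sigma(\varphi(i))\le\sigma(i).\tag{10}$$

Replacing $i$ by $\varphi(i)$ moves the pair $\{i,i^*\}$ strictly earlier in the order, unless $i^{**}=i$. In that case $\varphi$ exchanges $i$ and $i^*$, and we call them *twins*. Twins have equal $\sigma$, and they form the only cycles of $\varphi$.

*Step 2: the data term.* Let $g$ be the $1$-periodic function with $g(\tau)=\min\{1,(2-72|\tau|)_+\}$ for $|\tau|\le1/2$. It is positive on a fraction $1/18$ of each period, and equals $1$ on a fraction $1/36$.

Choose phases $\vartheta_i\in\mathbb R/\mathbb Z$ uniformly and independently, except that the phases of twins differ by $1/2$. Set

$$g_i(t):=g\Big(\frac t{\eta\sigma(i)}+\vartheta_i\Big),\qquad s_i(x):=\begin{cases}36/\eta&\text{if }g_i(x_1)=1,\\0&\text{otherwise.}\end{cases}$$

Keeping label $i$ for a full period costs $\sigma(i)$. On a segment parallel to the first axis, a maximal interval $I$ with label $i$ therefore has data cost at least $|I|/\eta-\sigma(i)$. Unless it is the last interval, it is followed by a jump costing at least $\sigma(i)$. Thus (6) holds with $c_0=1$, uniformly in the phases.

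*Step 3: a relaxed solution.* Call $i$ *active* at $t$ if $g_i(t)>0$. Twins are never active together.

Start a walk at a uniformly random label. At label $i$, stop with probability $1-g_i(t)$, and otherwise move to $\varphi(i)$. The walk stops without repeating a label. Let $u(t)$ be the law of its final label. This is a polynomial in the $g_i(t)$, so it is Lipschitz in $t$. Moreover, $u_i(t)=0$ whenever $g_i(t)=1$. The function $u(x_1)$ therefore has zero data cost.

For almost every $t$,
$$u'(t)=\sum_{i\text{ active}}g_i'(t)\,y^i,$$
where $y^i$ is the probability of reaching $i$, multiplied by the difference between the final law of a walk started at $\varphi(i)$ and $e^i$. The vectors $y^i$ depend only on the values $g_j(t)$.

Consider the graph with edges $\{j,\varphi(j)\}$, restricted to the active labels. Let $n_i$ be the size of the component of $i$, with $n_i=0$ if $i$ is inactive. A walk reaches an active label $i$ with probability at most $n_i/l$. It then makes at most $n_i$ further steps, each of length at most $2\sigma(i)$ by (10). Using (4) and $|g_i'|\le72/(\eta\sigma(i))$, we obtain

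$$\psi(g_i'y^i)\le\frac{144\,n_i^2}{\eta l}.\tag{11}$$

The unrestricted graph has maximum degree at most $3$. It has at most $9^r$ connected sets of size $r$ containing $i$, since each is traced by a walk of length $2(r-1)$ from $i$. Each such set is entirely active with probability at most $18^{-r}$. Hence $\mathbb P(n_i=r)\le2^{-r}$ and $\mathbb En_i^4\le C$.

*Step 4: cancellation.* Fix $t$. Reflecting the argument of $g$ for one label, and for its twin if it has one, preserves the distribution and all values $g_j(t)$. At most one of two twins has a nonzero derivative. Conditionally on the values $g_j(t)$, the signs of the nonzero derivatives $g_i'(t)$ are therefore independent and symmetric.

The mixed terms in $\mathbb E\|A_qu'\|^2$ consequently vanish. By Cauchy–Schwarz and (11),

$$\big(\mathbb E\,\psi(u')\big)^2\le m\sum_q\mathbb E\|A_qu'\|^2=m\sum_i\mathbb E\sum_q\|A_qg_i'y^i\|^2\le m\sum_i\mathbb E\,\psi(g_i'y^i)^2\le\frac{Cm}{\eta^2l}.$$

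For some choice of phases we thus have $f_J(u)\le C|\Omega|\sqrt{m/l}\,/\eta$. Compare this with (6) and let $\eta\to0$. □

**Proof of Proposition 4.** We first recall the standard estimate for exponential clocks. Let $\xi_a$ be independent standard exponential variables. For a probability vector $p$, the minimizer of $\xi_a/p_a$ has law $p$. For two vectors $p,p'$ with $p_a,p'_a>0$, both minimizers equal $a$ with probability

$$\Big(\sum_b\max\{p_b/p_a,\ p'_b/p'_a\}\Big)^{-1}\ge\frac{\min\{p_a,p'_a\}}{\sum_b\max\{p_b,p'_b\}}.$$

With $\tau=\|p-p'\|_1/2$, the minimizers therefore agree with probability at least $(1-\tau)/(1+\tau)$. They differ with probability at most $\|p-p'\|_1$.

Let $\mu_k(z)$ be the vector of row sums of $\Pi_k(z)$. The column sums are then $\mu_{k+1}(z)$. For $u\in\Delta_l$ we have $\mu_{k_-}(u)=u$ and $\mu_{k_+}(u)=e^o$.

Draw independent exponential variables $\xi_{k,a}$, the same ones for all $u$. Set $b_{k_+}:=o$, and define successively

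$$b_k:=\operatorname*{arg\,min}_a\ \frac{\xi_{k,a}}{\Pi_k(u)_{a,b_{k+1}}},\qquad R(u):=b_{k_-}.$$

Here division by zero gives $\infty$, and ties go to the smallest label. By induction $b_k$ has law $\mu_k(u)$, so $R$ is a rounding.

The points $b_k,b_{k+1}$ are possible consecutive anchors of one label. Hence $d(b_k,b_{k+1})\le3\kappa2^k$, and so $d(R(u),b_{k+1})\le6\kappa2^k$.

Run the same procedure for $u'$, and put $z=u-u'$. Let $E_k$ be the event that $b_{k+1}=b'_{k+1}$ but $b_k\ne b_k'$. Then
$$\mathbb E\,d(R(u),R(u'))\le12\kappa\sum_k2^k\,\mathbb P(E_k).$$

Let $v,v'$ be column $b$ of $\Pi_k(u)$ and $\Pi_k(u')$. The probability that $b_{k+1}=b'_{k+1}=b$ is at most $\min\{\|v\|_1,\|v'\|_1\}$, and this event is independent of the clocks at scale $k$. Its contribution to $\mathbb P(E_k)$ is zero if either column vanishes. Otherwise it is at most
$$\min\{\|v\|_1,\|v'\|_1\}\,\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le2\|v-v'\|_1.$$
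Thus $\mathbb P(E_k)\le2\|\Pi_k(z)\|_1$, where the norm is taken entrywise.

It remains to control the diagonal. Put $\omega_k:=\sum_{a\ne b}|\Pi_k(z)_{ab}|$. The diagonal cancels in $\mu_k(z)-\mu_{k+1}(z)$, and $\mu_{k_+}(z)=0$. Therefore $\|\mu_{k+1}(z)\|_1\le2\sum_{j>k}\omega_j$, and
$$\|\Pi_k(z)\|_1\le\|\mu_{k+1}(z)\|_1+2\omega_k\le2\sum_{j\ge k}\omega_j.$$
It follows that $\sum_k2^k\|\Pi_k(z)\|_1\le4N(z)$, which proves the claim. □

**Proof of Proposition 6.** Put $p:=\lceil2/\alpha\rceil$. Choose an integer $M\ge4$ so large that
$$K_0:=30p(2M)^{1/p}\le(M/2)^\alpha.$$
Set $L:=2M^2/\alpha$, $\theta:=1-M^{-2}$ and $K:=\max\{K_0,4(2L+1)^M\}$.

Call $S\subseteq Y$ *isolated* if $2\le|S|\le M$ and $d(S,Y\setminus S)\ge L\operatorname{diam}S$. The distance to the empty set is infinite. Two isolated sets are nested or disjoint, since otherwise each diameter would be at least $L$ times the other.

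List the distances from $a$ to the points of $Y$ as $0=r_1(a)<r_2(a)\le\cdots$, so that $r_2(a)=\sigma(a)$. The triangle inequality gives the following fact.

> (∗) If $2\le j\le M$ and $r_{j+1}(a)>(2L+1)r_j(a)$, then the $j$ points nearest to $a$ form an isolated set.

*Case 1: at least $|Y|/M$ points belong to isolated sets.* This includes the case $|Y|\le M$. There are at least $|Y|/M^2$ maximal isolated sets, and they are disjoint. Inside each, choose a minimal isolated set and collapse it to one of its points. This defines $Y'$ and $P$, with $|Y'|\le\theta|Y|$.

By minimality and (∗), a removed point $a$ moves by at most $(2L+1)^M\sigma(a)$. Distances within a collapsed set become zero. All other distances grow by a factor of at most
$$1+2/L=1+\alpha M^{-2}\le\theta^{-\alpha}\le(|Y|/|Y'|)^\alpha.$$
This factor is also at most $K$.

*Case 2: fewer than $|Y|/M$ points belong to isolated sets.* Examine the points in order of increasing $r_M$. Select $a$ if its closed ball of radius $r_M(a)$ is disjoint from the balls selected earlier. At most $|Y|/M$ points are selected, and every $a$ is within $2r_M(a)$ of one of them.

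Let $Y'$ consist of the selected points and all points in isolated sets. Then $|Y'|\le2|Y|/M\le\theta|Y|$. Put $\rho(a):=d(a,Y')$. For $a\notin Y'$, fact (∗) gives
$$\rho(a)\le2r_M(a)\le2(2L+1)^M\sigma(a).$$

For each $b$, let $\bar b$ be a nearest point of $Y'$. Let $P$ fix $Y'$, and define for $a\notin Y'$

$$g^a_b:=\big(\rho(a)/2-d(a,b)\big)_+,\qquad h^a:=\frac{g^a}{\|g^a\|_p},\qquad Pe^a:=\sum_b(h^a_b)^p\,e^{\bar b}.$$

Since $\rho(a)/2\le r_M(a)$, fewer than $M$ entries of $g^a$ are nonzero. For these entries, $d(a,\bar b)\le2d(a,b)+\rho(a)\le2\rho(a)$. This proves property 2.

For property 3, take distinct $a,a'$ with $\rho:=\rho(a)\ge\rho(a')$, and put $\delta:=d(a,a')$. Every point in the support of $Pe^a$ is within $\delta+4\rho$ of every point in the support of $Pe^{a'}$. If $\rho\le\delta$, the transport distance is therefore at most $5\delta\le K_0\delta$.

If $\rho>\delta$, both points lie outside $Y'$. The vector $g^a-g^{a'}$ has at most $2M$ nonzero entries, each of size at most $3\delta/2$. Also $\|g^a\|_p\ge\rho/2$. Hence
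$$\|h^a-h^{a'}\|_p\le\frac{2\|g^a-g^{a'}\|_p}{\|g^a\|_p}\le6(2M)^{1/p}\,\frac\delta\rho.$$
For $x,y\ge0$ we have $|x^p-y^p|\le p(x^{p-1}+y^{p-1})|x-y|$. Hölder's inequality then gives
$$\tfrac12\|Pe^a-Pe^{a'}\|_1\le p\,\|h^a-h^{a'}\|_p.$$
This amount of mass has to be moved by at most $5\rho$. Thus $W(Pe^a-Pe^{a'})\le K_0\delta$ here too. Since $K_0\le(M/2)^\alpha\le(|Y|/|Y'|)^\alpha$ and $K_0\le K$, property 3 follows. □
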